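# A square-root phenomenon for complete preference systems close to a master list

Claude

*Autonomous unpublished manuscript*

**Abstract.** The swap distance of a strict preference system is the least number of swaps of consecutive entries after which all preference lists agree with one ranking of the agents, a master list. Schlotter showed that at swap distance $k$, hard problems on stable matchings can be solved in time $2^k n^{O(1)}$ by listing all stable matchings. We ask whether this dependence on $k$ is necessary when every agent ranks all of its potential partners.

We first prove that the maximum number of stable matchings at distance at most $k$ is exactly $2^{\lfloor k/2\rfloor}$, with or without complete lists. This settles a question of Schlotter. Nevertheless, with complete lists we can count the stable matchings, and find a maximum-weight, egalitarian, sex-equal, balanced or median one, in time $2^{O(\sqrt k)}n^{O(1)}$. If each agent omits at most $d$ potential partners, the exponent becomes $O(\sqrt k+d)$. On complete graphs we also find a maximum-utility popular matching in time $2^{O(\sqrt k)}n^{O(1)}$, and decide whether a popular matching exists in time $n^{O(1+k/n)}$. Under the Exponential Time Hypothesis, our exponents are optimal up to constant factors for counting, for egalitarian stable roommates, and for maximum-utility popular matchings.

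## 1 Introduction

In many matching markets the participants largely agree on who is a good partner. If they agree completely, their preferences come from a master list, and with strict preferences the stable matching is unique. Schlotter [26] proposed three measures for the distance of a preference system from this situation: the number $\Delta^{\rm swap}$ of swaps, the number $\Delta^{\rm edge}$ of edge deletions, and the number $\Delta^{\rm vert}$ of vertex deletions needed to reach it. She proved that a strict preference system has at most $2^{\Delta^{\rm edge}}\le 2^{\Delta^{\rm swap}}$ stable matchings, so that one can optimize over them by enumeration.

This argument uses the swap distance only as an upper bound on the edge distance. But the two measures price anomalies differently. One deletion removes an anomaly of any size, whereas moving an agent far in a list takes many swaps, provided that the list is long. We therefore ask: *if preference lists are complete, does a small swap distance allow algorithms that are substantially faster than enumeration?*

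### 1.1 Our contribution

We show that it does, and that the right exponent is the square root of the distance. All preferences in this paper are strict. We write $n$ for the number of agents and $k$ for the swap distance, and $O^*$ hides factors polynomial in the input size.

First, we determine the cost of enumeration. Every preference system has at most $2^{\lfloor k/2\rfloor}$ stable matchings, and this is attained with complete lists (Theorem 3). This answers a question left open in [26].

Second, if each agent omits at most $d$ potential partners, we represent all stable matchings as the paths of an acyclic digraph that can be built in time $O^*(2^{O(\sqrt k+d)})$ (Theorem 4). Within this time we can count stable matchings and solve each of the five stable matching problems named in [26].

Third, we consider popular matchings on complete graphs, where even their existence is NP-hard to decide [9]. We find one of maximum utility in time $O^*(2^{O(\sqrt k)})$, and we decide existence in polynomial time whenever the *average* number of swaps per agent is bounded (Theorem 7). The algorithm for popular matchings in [26] works on all graphs, but it only searches among matchings with a constant number of blocking edges. We need no such restriction.

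Finally, we prove matching lower bounds under the Exponential Time Hypothesis for counting, egalitarian stable roommates and maximum-utility popular matchings (Theorem 11). For these problems the square root is lost if swaps are replaced by edge deletions. For the first two, we also show that the linear dependence on $d$ is necessary.

### 1.2 Related work

To our knowledge, the enumeration in [26] gives the best previous dependence on $\Delta^{\rm swap}$ for these stable matching problems, also for complete lists. Bredereck et al. [4] used distances from a master list in multidimensional matching. Other parameters that yield tractability include the range of the preferences [6], the treewidth of the rotation digraph [17], and the crossing distance of a roommates instance [7]. Popular matchings in nearly complete graphs of odd order were studied in [2].

Square-root exponents are familiar from ranking problems on tournaments [1, 14, 22]. Those algorithms search for a good ranking, whereas we take an approximately optimal ranking and search for a matching. We borrow from Fomin and Pilipczuk [16] the idea of bounding the states of a dynamic program by partition numbers. We combine it with the simply exponential bound of Karlin, Oveis Gharan and Weber [21] on the number of stable matchings; see [24] for a recent improvement of the constant. Kavitha [23] used that bound to find popular matchings in time $2^{O(n)}$. Our certificates of popularity come from the work of Huang and Kavitha [19] and of Bérczi-Kovács and Kosztolányi [3].

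**Organization.** Section 2 fixes notation and collects known results. Section 3 defines our setting and bounds the number of stable matchings. Sections 4 and 5 give the algorithms for stable and popular matchings, and Section 6 gives the lower bounds. Section 7 lists open questions.

## 2 Preliminaries

### 2.1 Preference systems

A *preference system* $\mathcal I$ consists of a graph $G=(V,E)$, whose vertices are called *agents*, and a strict ranking by each agent of its neighbors. For $W\subseteq V$, we write $\mathcal I[W]$ for the system induced by $W$.

**Orderings and distances.** Let $\sigma$ be a linear ordering of $V$, with better agents first. An *inversion* of $\sigma$ is a triple $(a,b;v)$ such that $v$ prefers $a$ to $b$, but $b$ precedes $a$ in $\sigma$. An ordering without inversions is a *master list*. The number of swaps of consecutive entries needed to sort a list equals its number of inversions. Hence $\Delta^{\rm swap}(\mathcal I)$ is the minimum number of inversions of an ordering. It does not increase when vertices or edges are deleted. The least number of edges whose deletion leaves a system with a master list is $\Delta^{\rm edge}(\mathcal I)$.

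**Stable and popular matchings.** We write $M(v)$ for the partner of $v$ in a matching $M$, and $V(M)$ for the set of covered agents. Every agent prefers any neighbor to being unmatched. An edge *blocks* $M$ if both endpoints prefer each other to their situation in $M$. A matching without blocking edges is *stable*, and $\mathcal S(\mathcal I)$ is the set of stable matchings. We call $M$ *internally stable* if it is stable in $\mathcal I[V(M)]$. A matching $M$ is *popular* if there is no matching $M'$ such that more agents prefer $M'$ to $M$ than prefer $M$ to $M'$.

**Objectives.** The *cost* of a matched agent is the rank of its partner in its list. An *egalitarian* stable matching minimizes the total cost. The next three notions concern bipartite systems. A *sex-equal* stable matching minimizes the absolute difference of the total costs of the two sides, and a *balanced* one minimizes their maximum. The $i$-th *generalized median* gives each matched agent on a fixed side its $i$-th best partner, where partners are listed with multiplicity over all stable matchings.

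### 2.2 Known results

We use the following facts.

**(F1)** All stable matchings cover the same agents. In polynomial time one can find a stable matching or decide that none exists, and $\mathcal S(\mathcal I)$ can be listed in time $O^*(1+|\mathcal S(\mathcal I)|)$ [18].

**(F2)** Suppose that $uv$ belongs to some stable matching, but not to the stable matching $M$. Then exactly one of $u$ and $v$ prefers its partner in $M$ to the other agent [18].

**(F3)** There is a constant $\gamma$ such that every preference system with $n$ agents has at most $\gamma^n$ stable matchings.

In [21], (F3) is proved for complete bipartite systems with $n$ agents on each side. For the general case, lift each stable matching to the bipartite double cover of $G$. Then complete the lists by appending the missing agents, and match the uncovered agents stably among themselves. This maps $\mathcal S(\mathcal I)$ injectively into the set of stable matchings of a complete bipartite system.

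**(F4)** In a multigraph whose vertices rank their incident edges strictly, one can find in polynomial time a stable matching that avoids a given set of edges, or decide that none exists. Forbidden edges are treated in [15], and parallel edges are removed by the edge gadget of [5].

**(F5)** The *size* of a graph is its number of vertices plus its number of edges. The Exponential Time Hypothesis (ETH) implies that for some $\varepsilon>0$, the independence number of graphs of size $s$ cannot be computed in time $O^*(2^{\varepsilon s})$ [20].

## 3 Problem definition and initial results

### 3.1 Nearly complete preference systems

We treat roommates systems and bipartite systems together. A bipartite system comes with two *sides*, each *opposite* to the other. A roommates system has the single side $V$, which is opposite to itself. The *potential partners* of $v$ are the agents other than $v$ on the side opposite to that of $v$.

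A system is *$d$-complete* if every agent is adjacent to all but at most $d$ of its potential partners. For $d=0$ we say that it has *complete lists*. In a $d$-complete system, each agent is non-adjacent to at most $d+1$ agents of the opposite side, possibly including itself.

Computing $\Delta^{\rm swap}$ is NP-hard [26], but an approximation will suffice.

**Lemma 1.** *Let $\mathcal I$ be $d$-complete, and let each side have exactly $N\ge4(d+1)$ agents. Then an ordering with at most $21\Delta^{\rm swap}(\mathcal I)$ inversions can be found in polynomial time.*

*Proof.* Two agents on the same side have between $N/2$ and $N$ common neighbors. Orient each such pair according to the majority of these neighbors, breaking ties arbitrarily. This gives a tournament on each side.

Let $\mu$ be the sum of the sizes of the minorities. For an ordering $\tau$, let $b(\tau)$ be the number of pairs that it orders against their orientation. The number of inversions of $\tau$ is at least $\max\{\mu,Nb(\tau)/4\}$ and at most $\mu+Nb(\tau)$.

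Sorting a tournament by the number of wins minimizes $b$ up to a factor of $5$ [8]. With $k=\Delta^{\rm swap}(\mathcal I)$, the resulting ordering therefore has at most $k+5\cdot4k$ inversions. ∎

The next lemma is a form of the classical estimate for partition numbers.

**Lemma 2.** *Let $U$ be a finite set, let $\delta:U\to\{0,1,2,\dots\}$ take each value at most four times, and let $r,L\ge0$ be integers. There are $2^{O(1+r+\sqrt L)}$ sets $W\subseteq U$ with*
$$\sum_{x\in W}\max\{0,\delta(x)-r\}\le L .$$
*Each has size $O(1+r+\sqrt L)$, and they can be listed in polynomial time per set.*

*Proof.* For every $\lambda>0$, the number of these sets is at most
$$2^{4(r+1)}\,e^{\lambda L}\prod_{j\ge1}(1+e^{-\lambda j})^4\ \le\ 2^{4(r+1)}\,e^{\lambda L+4/\lambda}.$$
Take $\lambda=1/\sqrt{L+1}$. The other two claims follow because the family is closed under taking subsets. ∎

### 3.2 The number of stable matchings

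Schlotter [26] gave the upper bound $2^k$ and examples with $2^{k/2}$ stable matchings, and asked for the exact maximum. We show that her examples are optimal. The orbits in the following proof are essentially the rotations of [18]. The point is that each of them needs two inversions of its own.

**Theorem 3.** *A preference system with $\Delta^{\rm swap}(\mathcal I)\le k$ has at most $2^{\lfloor k/2\rfloor}$ stable matchings. For every $k$, this bound is attained by a bipartite system with complete lists.*

*Proof.* Fix an ordering $\sigma$ with at most $k$ inversions. The *stable partners* of an agent are its partners in stable matchings. A *step* is a triple $s=(a,b;v)$ where $a$ and $b$ are stable partners of $v$, agent $v$ prefers $a$ to $b$, and no stable partner of $v$ lies between them.

Let $H(s)$ be the set of stable matchings in which $v$ gets $a$ or someone better. By (F1), a stable matching is determined by the sets $H(s)$ that contain it.

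By (F2), a stable matching $M$ lies outside $H(s)$ if and only if $a$ prefers $M(a)$ to $v$. Such a matching exists, since $b$ is a stable partner of $v$. So $a$ has a stable partner better than $v$; let $c$ be the worst such partner. Then $\pi(s)=(c,v;a)$ is a step, and
$$H(\pi(s))=\mathcal S(\mathcal I)\setminus H(s). \tag{1}$$
The step $\pi(s)$ determines $v$ and $a$, and hence $s$. Thus $\pi$ permutes the steps. By (1), every orbit has even length, and membership in $H(s)$ for one step of an orbit determines it for all steps of that orbit. If there are $r$ orbits, it follows that $|\mathcal S(\mathcal I)|\le2^r$.

An orbit consists of steps $(v_{i+1},v_{i-1};v_i)$, with $i$ taken modulo an even number. Since the sequence $v_1,v_3,\dots$ is cyclic, $v_{i+1}$ cannot precede $v_{i-1}$ in $\sigma$ for every even $i$. So some step with even index is an inversion, and likewise some step with odd index. Orbits are disjoint, which gives $2r\le k$.

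For tightness we may assume $r=\lfloor k/2\rfloor\ge1$. Start with complete lists sorted as $a_1,\dots,a_{2r}$ and $b_1,\dots,b_{2r}$. For each $i\le r$, swap $b_{2i-1},b_{2i}$ in the list of $a_{2i}$, and swap $a_{2i-1},a_{2i}$ in the list of $b_{2i-1}$. Both perfect matchings on this block of four agents are internally stable. If all agents are matched within their blocks, no edge between two blocks is blocking, because its endpoint in the earlier block prefers its own partner. This gives $2^r$ stable matchings. ∎

## 4 Optimization over stable matchings

By Theorem 3, complete lists do not make enumeration faster. We replace it by a compressed representation.

A *diagram* for $\mathcal I$ is an acyclic digraph with a designated source and sink, in which some arcs are labelled by edges of $G$. Parallel arcs are allowed. We require that no label is repeated on a source–sink path, and that taking the set of labels is a bijection from the source–sink paths to $\mathcal S(\mathcal I)$.

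**Theorem 4.** *For a $d$-complete preference system with swap distance $k$, a diagram can be constructed in time $O^*(2^{O(\sqrt k+d)})$.*

**Preprocessing.** If there is no stable matching, the task is trivial. Otherwise, let $U$ be the set of agents that stable matchings leave uncovered; it is an independent set. Call an edge of $G-U$ *forbidden* if one of its endpoints prefers some neighbor in $U$ to the other endpoint. Then $\mathcal S(\mathcal I)$ consists of the stable matchings of $\mathcal I[V\setminus U]$ that are perfect and contain no forbidden edge.

Arcs with forbidden labels can be deleted at the end. So we may assume that all stable matchings are perfect, and that each side has the same number $N$ of agents.

If $N<4(d+1)$, we list the $2^{O(d+1)}$ stable matchings using (F1) and (F3), and create one path for each. Otherwise Lemma 1 gives an ordering $\sigma$ with $K\le21k$ inversions. Let $p(v)\in\{1,\dots,N\}$ be the *position* of $v$ within its side according to $\sigma$. Number the agents $v_1,\dots,v_n$ by non-decreasing position, and put $V_t=\{v_1,\dots,v_t\}$.

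**States.** An edge that meets $V_t$ is *$t$-active* if it has an endpoint outside $V_t$, or if one of its endpoints prefers some agent outside $V_t$ to the other endpoint. An edge that meets $V_t$ and is not $t$-active is never active later. For a matching $P$, let $\mathrm{act}_t(P)$ be its set of $t$-active edges.

For $t\ge1$, call a matching $Q$ *$t$-light* if
$$\sum_{x\in V(Q)}\max\{0,\ |p(x)-p(v_t)|-(2d+3)\}\ \le\ 12K .$$

The following lemma is the reason why swaps and long lists work well together. Its first step adapts the Diaconis–Graham comparison of displacement and inversions in a permutation [11].

**Lemma 5.** *For every stable matching $M$ and every $t\ge1$, the matching $\mathrm{act}_t(M)$ is $t$-light.*

*Proof.* For $e\in M$, let $c(e)$ be the number of inversions in which at least one of the three agents belongs to $e$. Then $\sum_{e\in M}c(e)\le3K$. We first show that every $e=uv\in M$ satisfies
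$$|p(u)-p(v)|\le d+1+c(e). \tag{2}$$

Let $i=p(u)<j=p(v)$. On the side of $v$ there are $j-1$ agents $w$ with $p(w)<j$. Their partners lie on the side of $u$ and differ from $u$, and at most $i-1$ of these partners have position less than $i$. Hence at least $j-i$ of the agents $w$ satisfy $p(M(w))>i$, and at least $j-i-d-1$ of those are adjacent to $u$.

For each such $w$, the edge $uw$ does not block $M$. So $(v,w;u)$ or $(M(w),u;w)$ is an inversion. Different agents $w$ give different inversions, and all of them involve $u$. This proves (2).

Now let $e=uv\in M$ be $t$-active, and put $q=p(v_t)$. Agents in $V_t$ have position at most $q$, and all others have position at least $q$. If $e$ has an endpoint outside $V_t$, then by (2) both endpoints have position within $d+1+c(e)$ of $q$.

Otherwise $u,v\in V_t$, and we may assume that $u$ prefers some $z\notin V_t$ to $v$. For every neighbor $w$ of $u$ with $p(v)<p(w)<q$, one of $(z,w;u)$ and $(w,v;u)$ is an inversion. There are at least $q-p(v)-d-2$ such neighbors, so $q-p(v)\le d+2+c(e)$. By (2) we also get $q-p(u)\le2d+3+2c(e)$.

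In both cases each endpoint of $e$ contributes at most $2c(e)$ to the sum in the definition of lightness. The sum is therefore at most $4\sum_{e\in M}c(e)\le12K$. ∎

The nodes of our diagram are pairs $(t,Q)$ where $Q$ is a matching. The source is $(0,\emptyset)$ and the sink is $(n,\emptyset)$.

> **Algorithm 1. Constructing a diagram.** For $t=0,\dots,n-1$, process every node $(t,Q)$ created so far.
>
> 1. If $Q$ covers $v_{t+1}$, propose an unlabelled arc to $(t+1,\mathrm{act}_{t+1}(Q))$.
> 2. Otherwise, consider each edge $e=v_{t+1}w$ with $w\notin V_{t+1}\cup V(Q)$. If $Q\cup\{e\}$ is internally stable, propose an arc labelled $e$ to $(t+1,\mathrm{act}_{t+1}(Q\cup\{e\}))$.
> 3. Create a proposed arc, together with its head $(t+1,Q')$ if that node is new, whenever $Q'$ is $(t+1)$-light.

*Proof (of Theorem 4).* Call a matching a *$t$-prefix* if it is internally stable, it covers $V_t$, and each of its edges meets $V_t$. The $n$-prefixes are exactly the stable matchings.

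Suppose first that all proposed arcs are created. We claim that taking labels is a bijection from the paths that lead from the source to level $t$ onto the $t$-prefixes, and that the path of $P$ ends in $(t,\mathrm{act}_t(P))$. This is clear for $t=0$.

Every $(t+1)$-prefix extends a unique $t$-prefix $P$, formed by its edges that meet $V_t$. Let $Q=\mathrm{act}_t(P)$. The matchings $P$ and $Q$ cover the same agents outside $V_t$. If they cover $v_{t+1}$, then the only extension is $P$ itself, as in line 1.

Otherwise an extension adds an edge $e=v_{t+1}w$ whose endpoints are uncovered and lie outside $V_t$. Every agent covered by $P\setminus Q$ prefers its partner to all of its neighbors outside $V_t$. Hence $P\cup\{e\}$ is internally stable if and only if $Q\cup\{e\}$ is, as tested in line 2. In both cases the head of the arc is correct, because inactive edges stay inactive. This proves the claim.

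By Lemma 5, the test in line 3 destroys no source–sink path. So the algorithm outputs a diagram.

It remains to count the nodes $(t,Q)$ for a fixed $t\ge1$. Apply Lemma 2 with $\delta(x)=|p(x)-p(v_t)|$. It shows that there are $2^{O(1+d+\sqrt K)}$ choices for $W=V(Q)$, each of size $O(1+d+\sqrt K)$. Since $Q$ is stable in $\mathcal I[W]$, fact (F3) leaves at most $\gamma^{|W|}$ choices for $Q$. Each node is processed in polynomial time, and the theorem follows. ∎

**Corollary 6.** *In a $d$-complete preference system with swap distance $k$, each of the following can be done in time $O^*(2^{O(\sqrt k+d)})$:*

1. *counting the stable matchings;*
2. *finding a stable matching of maximum weight among those that avoid a given edge set, for arbitrary integer edge weights, and in particular finding an egalitarian stable matching;*
3. *in the bipartite case, finding a sex-equal, a balanced, or any generalized median stable matching.*

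*Proof.* The first task is to count paths in the diagram. The second is to find a longest path after deleting the arcs with unwanted labels. For sex-equal and balanced matchings, compute for every node which pairs of total costs of the two sides are attained by paths from the source. There are $O(n^4)$ such pairs. Finally, counting the paths that use a given label tells us how many stable matchings contain that edge. These numbers determine all generalized medians. ∎

## 5 Maximum-utility popular matchings

In this section $G$ is a complete graph. Each edge has an integer utility, and the utility of a matching is the sum over its edges.

**Theorem 7.** *Let $\mathcal I$ be a preference system on a complete graph with $n$ agents and swap distance $k$.*

1. *In time $O^*(2^{O(\sqrt k)})$ one can find a popular matching of maximum utility, or decide that no popular matching exists.*
2. *In time $n^{O(1+k/n)}$ one can find some popular matching, or decide that none exists.*

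For odd $n$, the popular matchings are exactly the stable ones [9], so Corollary 6 and (F1) apply. From now on let $n\ge4$ be even. Popular matchings are then perfect. Using Lemma 1, fix an ordering $\sigma$ with at most $K$ inversions, where $1\le K\le21k+1$.

A popular matching may have many blocking edges, so Lemma 5 does not apply to it. We will show instead that after removing $O(1+K/n)$ agents, what remains is a stable matching of a suitable system with complete lists.

### 5.1 The structure of popular matchings

Let $M$ be a perfect matching. Define $\mathrm{wt}(uv)=2$ if $uv$ blocks $M$. Define $\mathrm{wt}(uv)=-2$ if both $u$ and $v$ prefer their partners to each other. In all other cases, including $uv\in M$, define $\mathrm{wt}(uv)=0$. For a perfect matching $M'$, the sum $\mathrm{wt}(M')$ is the number of agents who prefer $M'$ minus the number who prefer $M$.

A *certificate* for $M$ consists of a vector $\alpha\in\{-1,0,1\}^V$ and a family $\mathcal B$ of pairwise disjoint subsets of $V$ with the following properties. Here $z_{uv}=2$ if $u$ and $v$ lie in a common set of $\mathcal B$, and $z_{uv}=0$ otherwise.

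- **(C1)** Each $B\in\mathcal B$ consists of the endpoints of one or more edges of $M$ and exactly one further agent, its *base*.
- **(C2)** $\alpha_u+\alpha_v+z_{uv}\ge\mathrm{wt}(uv)$ for all $u\ne v$, with equality if $uv\in M$.

The next lemma and the auxiliary graph in its proof are essentially from [3], which builds on [19]. We include a proof of the form that we need.

**Lemma 8.** *A perfect matching $M$ is popular if and only if it has a certificate.*

*Proof.* Given a certificate, every perfect matching $M'$ satisfies
$$\mathrm{wt}(M')\le\sum_{v\in V}\alpha_v+\sum_{B\in\mathcal B}(|B|-1)=\mathrm{wt}(M)=0 .$$
Every matching extends to a perfect one without making anyone worse off, so $M$ is popular.

Conversely, let $M$ be popular. The edges of non-negative weight contain neither of the following structures, since switching along either would give a more popular matching:

- (a) an alternating cycle with a blocking edge;
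- (b) an alternating path with two blocking edges that starts and ends with edges of $M$.

Let $G^*$ consist of the edges of weight $0$ and some new vertices and edges. If $u$ lies on at least two blocking edges, join it to a new vertex $h_u$. If $ux$ is the only blocking edge at $u$, join $u$ to a new vertex $\ell_x$, which is shared by all such $u$ with the same $x$.

We claim that $M$ is a maximum matching of $G^*$. An augmenting path would join two different new vertices through a path $Q=(q_1,\dots,q_{2r})$ with $q_{2i-1}q_{2i}\in M$ for all $i$. By construction, we can choose blocking edges $q_1x$ and $q_{2r}x'$ with $x\ne x'$. By (a), $x$ is not a vertex of $Q$ with even index, and $x'$ is not one with odd index. Two further cases also give a cycle as in (a):

- If $x,x'\notin Q$ and $xx'\in M$, take $(x,q_1,\dots,q_{2r},x')$.
- If $x=q_{2j+1}$ and $x'=q_{2i}$ with $i\le j$, take $(q_1,\dots,q_{2i},q_{2r},q_{2r-1},\dots,q_{2j+1})$.

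In all remaining cases we modify both ends of $Q$. If $x\notin Q$, prepend $M(x),x$. If $x=q_{2j+1}$, reverse the segment $q_1,\dots,q_{2j}$. Treat the other end symmetrically. The result is a path as in (b). This contradiction proves the claim.

Let $(D,A,C)$ be the Gallai–Edmonds decomposition of $G^*$ [25]. Thus $D$ contains all vertices missed by $M$, no edge joins $D$ to $C$, and the components of $G^*[D]$ are factor-critical. Moreover, $M$ matches $C$ internally, matches all but one vertex of each component internally, and matches $A$ into $D$. In particular, each component contains at most one new vertex.

A factor-critical graph has no vertex of degree one. So every $h_u$ forms a component on its own, and then $u\in A$. If $\ell_x$ lies in a component with more than one vertex, then $x$ lies on at least two blocking edges, and hence $x\in A$.

Let $\mathcal B$ consist of the components with more than one vertex, where any vertex $\ell_x$ is replaced by $x$. These sets are disjoint and satisfy (C1). Let $\alpha$ be $1$ on $A$, $0$ on $C$, and $-1$ on $D\cap V$.

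We check (C2). It is trivial for edges of weight $-2$. An edge $uv$ of weight $0$ with $\alpha_u+\alpha_v<0$ lies in a component, so the left-hand side is $0$. If $uv$ is blocking, then either $u,v\in A$, or one endpoint, say $u$, lies in the component of $\ell_v$. In the latter case $v\in A$ and $z_{uv}=2$. In both cases the left-hand side is at least $2$.

Equality is clear for edges of $M$ inside $C$ or inside a component. An agent of $A$ is matched into a component without a new vertex, so its matching edge has $z=0$, and equality holds there too. ∎

Fix a popular matching $M$ and a certificate. By (C2), each edge of $M$ is of one of three kinds:

- *inner*: it lies in a set of $\mathcal B$, and both endpoints have value $-1$;
- *neutral*: both endpoints have value $0$;
- *polar*: its endpoints have values $1$ and $-1$.

Partition $M$ into *classes*. One class holds the neutral edges, one holds the polar edges, and for each $B\in\mathcal B$ one holds the edges inside $B$. The key observation is that a pair of edges from different classes almost always costs an inversion.

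**Lemma 9.** *Some class contains all but at most $4K/n+2$ edges of $M$.*

*Proof.* Take two edges from different classes such that no set of $\mathcal B$ meets both. We can name them $xy$ and $cc'$ so that $\alpha_c=\alpha_{c'}\le0$ and $\alpha_y+\alpha_c<0$. Indeed, if one of them is inner, call it $cc'$ and choose $y$ with $\alpha_y\le0$. Otherwise let $cc'$ be the neutral edge, and let $y$ be the negative endpoint of the polar one. By (C2), the edges $yc$ and $yc'$ have weight $-2$, and $xc$ is not blocking.

Suppose that no inversion consists of three of these four agents. Since $y$ prefers $x$ to $c'$, so does $c$. Since $c'$ prefers $c$ to $y$, so does $x$. Then $xc$ blocks $M$, a contradiction.

So the four agents contain an inversion, and this inversion determines the two edges. Hence there are at most $K$ such pairs of edges.

If a set $B\in\mathcal B$ meets two edges from different classes, then one lies inside $B$ and the other contains its base. Such a pair is determined by its inner edge, so there are at most $n/2$ of them.

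If a largest class misses $j$ edges, then every edge has at least $j$ edges outside its own class. Therefore $nj/4\le K+n/2$, as required. ∎

### 5.2 The algorithm

**Guesses and completions.** Fix a largest class of $M$, and call the kind of its edges the *type*. Let $X$ be the set of agents covered by those edges of $M$ that lie outside this class or contain a base. Put $R=V\setminus X$.

An edge containing a base is never inner. So if the type is inner, then $R\cup\{b\}\in\mathcal B$ for a base $b\in X$, and all other sets of $\mathcal B$ lie in $X$. For the other two types, all sets of $\mathcal B$ lie in $X$, and their number is at most the number of edges outside the largest class. In every case Lemma 9 gives
$$|X|\le h:=16K/n+8 .$$

The *guess belonging to $M$* consists of $X$, the restriction $M_X$ of $M$ to $X$, the values of $\alpha$ on $X$, the type, and, for the inner type, the agent $b$.

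A *completion* of a guess is a perfect matching $M'$ of $R$, together with values of $\alpha$ on $R$, subject to two conditions:

- On each edge of $M'$, the values are those prescribed by the type.
- With weights taken with respect to $M_X\cup M'$, the inequality in (C2) holds whenever $u\in R$. Here $z_{uv}=2$ if the type is inner and $v\in R\cup\{b\}$, and $z_{uv}=0$ otherwise.

For the guess belonging to $M$, the matching $M\setminus M_X$ is a completion. Moreover, *every* completion $M'$ of this guess gives a popular matching $M_X\cup M'$. Indeed, we can keep $\mathcal B$, and the inequalities inside $X$ do not change, so Lemma 8 applies. In particular, the algorithm never needs to know $\mathcal B$.

Completions are easy to describe. For $u\in R$ and $v\in X$, the inequality depends only on the guess, on $\alpha_u$ and on $M'(u)$. So these inequalities simply forbid some edges, or, for the polar type, some edges with a specified positive endpoint. The inequalities inside $R$ say the following.

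- For the neutral and inner types, $M'$ is stable in $\mathcal I[R]$.
- For the polar type, let $R^+$ and $R^-$ be the sets of positive and negative agents. Then **(P1)** no edge between $R^+$ and $R^-$ blocks $M'$, and **(P2)** each agent of $R^-$ prefers its partner to all other agents of $R^-$.

**Lemma 10.** *One can compute a list that contains the guess belonging to any popular matching, in time bounded both by $n^{O(1+K/n)}$ and by $O^*(2^{O(\sqrt K)})$. For each guess of polar type, one can list in time $O^*(2^{O(\sqrt K)})$ a family of sets of size $|R|/2$ that contains the set $R^+$ of every completion.*

*Proof.* We enumerate $M_X$ through its stable parts, in the spirit of [23]. Let $X^0$ be the set of agents of $X$ on inner or neutral edges. Let $X^+$ and $X^-$ be the sets of positive and negative agents of $X$ on polar edges.

For $u,v\in X^0$ we have $\alpha_u+\alpha_v+z_{uv}\le1$. For $u\in X^+$ and $v\in X^-$ this sum is $0$, since each set of $\mathcal B$ has only one base. So $M_X$ is the union of a stable matching of $\mathcal I[X^0]$ and a stable matching of the bipartite system between $X^+$ and $X^-$.

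We try all sets $X$ with $|X|\le h$, all partitions into three parts, all such pairs of stable matchings that cover $X$, all values of $\alpha$ on $X$, all types, and all choices of $b$. By (F1) and (F3), this takes time $O^*(T)$, where
$$T=\sum_{j\le h}\binom nj(9\gamma)^j\le n^{O(1+K/n)} .$$
If $n\le\sqrt K$, then $T\le(1+9\gamma)^{\sqrt K}$. Otherwise put $\lambda=\sqrt K/n<1$. Since $\lambda\ln(1/\lambda)\le1$, we get
$$T\le\lambda^{-h}(1+9\gamma\lambda)^n\le n^8\exp\!\big(16\sqrt K\,\lambda\ln(1/\lambda)+9\gamma\sqrt K\big)\le n^8\,2^{O(\sqrt K)} .$$

For the second claim, consider a completion $M'$ of polar type. Call a pair $(x,y)\in R^+\times R^-$ *reversed* if $y$ precedes $x$ in $\sigma$. If such a pair is not in $M'$, then $(x,y;M'(x))$ is an inversion by (P2). So at most $K$ reversed pairs lie outside $M'$.

Among the reversed pairs in $M'$, take the one whose negative agent $y$ comes first in $\sigma$. Every other one, say $(x',y')$, gives a reversed pair $(x',y)$ outside $M'$. Hence there are at most $2K+1$ reversed pairs in total.

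Identify $R$ with $\{1,\dots,2\rho\}$ in the order $\sigma$, and let $W=R^+\,\triangle\,\{1,\dots,\rho\}$. Since $|R^+|=\rho$, the number of reversed pairs is
$$\sum_{i\in R^+}i-\sum_{i=1}^{\rho}i=\sum_{i\in W}|i-\rho| .$$
Lemma 2 now lists all possible sets $W$, and hence all possible sets $R^+$. ∎

> **Algorithm 2. Finding a maximum-utility popular matching.**
>
> 1. List the guesses, and for the polar type also the sets $R^+$, as in Lemma 10.
> 2. For each choice, find a completion $M'$ of maximum utility, if one exists.
> 3. Among the resulting matchings $M_X\cup M'$ that are popular, return one of maximum utility. If there is none, report that no popular matching exists.

*Proof (of Theorem 7).* For the neutral and inner types, line 2 asks for a maximum-weight stable matching of $\mathcal I[R]$ that avoids certain edges. For the polar type, once $R^+$ is fixed, (P2) only forbids further edges. By (P1) we then have the same task in the complete bipartite system between $R^+$ and $R^-$. These systems have complete lists and swap distance at most $k$, and their stable matchings are perfect. So Corollary 6 performs line 2 in time $O^*(2^{O(\sqrt k)})$ per choice. Popularity is tested in polynomial time by maximizing $\mathrm{wt}$ over perfect matchings.

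The algorithm returns only popular matchings. For the choice belonging to an optimal popular matching $M$, all completions give popular matchings, and one of them gives $M$. So the output is optimal. This proves the first claim.

For the second claim we do not list the sets $R^+$. It suffices to find some completion of each guess in polynomial time, and to test the result for popularity. For the neutral and inner types, this is (F4).

For the polar type we use the doubling construction behind the strongly dominant matchings of Faenza et al. [12]. Form a multigraph on $R$ with one edge for each ordered pair $(u,v)$ of distinct agents, where $u$ is the positive endpoint. Each agent ranks the edges at which it is positive above those at which it is negative, and follows its own preferences within each group. Stable matchings of this multigraph are perfect, and a perfect matching specifies both $M'$ and the signs.

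An edge $(u,v)$ blocks such a matching exactly when both of the following hold:

- $v$ is currently negative and prefers $u$ to $M'(v)$;
- $u$ is currently negative, or prefers $v$ to $M'(u)$.

Thus stability is equivalent to (P1) and (P2) together. The completions are therefore the stable matchings of the multigraph that avoid the forbidden edges, and (F4) applies again. ∎

## 6 Tightness of our running times

Our lower bounds use a variant of Feder's reduction [13], with the lists completed according to a master list. For counting, we add the block interpolation technique of Curticapean [10].

**Theorem 11.** *Assume ETH. Then neither counting stable matchings in bipartite systems nor finding an egalitarian stable matching in roommates systems can be done in time*

1. *$O^*(2^{o(\sqrt{\Delta^{\rm swap}})})$ for complete lists;*
2. *$O^*(2^{o(\Delta^{\rm edge})})$ for complete lists; or*
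3. *$O^*(2^{o(\Delta^{\rm swap}+d)})$ for $d$-complete systems.*

*The first two bounds also hold for finding a maximum-utility popular matching in a complete graph.*

*Proof.* Let $H$ be a graph of size $s$ with at least two vertices. For each vertex $v$, create a *block* of agents $v_0,v_1,v_2,v_3$, with indices taken modulo $4$. Fix any ordering $\sigma$ of the agents.

Let $Z(v_0)=\{u_0:uv\in E(H)\}$ and $Z(v_2)=Z(v_3)=\emptyset$. Let $Z(v_1)$ consist of any $\deg(v)+1$ agents of the form $u_2$ or $u_3$ with $u\ne v$. The list of $v_i$ starts with its *head*: first $v_{i+1}$, then $Z(v_i)$ sorted by $\sigma$, then $v_{i-1}$. All other potential partners follow, sorted by $\sigma$.

In a stable matching each $v_i$ has a partner from its head, since otherwise $v_{i-1}v_i$ blocks. Two agents lie in each other's heads only if they form an edge $v_iv_{i+1}$, or an edge $u_0v_0$ with $uv\in E(H)$. Hence $v_1,v_2,v_3$ are matched inside their block, and by parity so is $v_0$. Each block is therefore either *in*, using $\{v_1v_2,v_3v_0\}$, or *out*, using $\{v_0v_1,v_2v_3\}$.

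Conversely, consider any such choice for all blocks. The endpoints of a blocking edge must lie in each other's heads. An edge $v_iv_{i+1}$ never blocks, because $v_i$ is last in the head of $v_{i+1}$. An edge $u_0v_0$ with $uv\in E(H)$ blocks exactly when both blocks are in. So the stable matchings correspond bijectively to the independent sets of $H$.

The block of $v$ has total cost $\deg(v)+6$ if it is in, and $\deg(v)+7$ if it is out. An egalitarian stable matching thus yields a maximum independent set.

The heads have total length $O(s)$, and every inversion involves an entry of a head. Therefore $\Delta^{\rm swap}=O(s^2)$ and $\Delta^{\rm edge}=O(s)$. By (F5), this proves the first two bounds for the egalitarian problem.

For the third bound, keep only those edges for which at least one endpoint lies in the head of the other. The analysis above is unchanged. The lists now have total length $O(s)$, and each list is sorted by $\sigma$ apart from the two entries from the agent's own block. So $\Delta^{\rm swap}=O(s)$, and trivially $d=O(s)$.

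For popular matchings, add one agent to the complete system. It comes last in $\sigma$ and in every list, and its own list follows $\sigma$. The stable matchings do not change. As the number of agents is now odd, they are exactly the popular matchings [9]. Giving utility $1$ to the edges $v_3v_0$ and $0$ to all others completes this reduction.

For counting, let $H$ be bipartite and set $Z(v_1)=\emptyset$. Put $v_0,v_2$ on the side given by the color of $v$, and $v_1,v_3$ on the other side. The bijection and all distance bounds remain valid. It therefore suffices to show that the independent sets of bipartite graphs of size $s$ cannot be counted in time $2^{o(s)}$.

Suppose that they can. Let $F$ be any graph of size $s$, and fix an integer $b\ge1$. Regard the edges and the single vertices of $F$ as subsets of $V(F)$. Split these sets into $g\le s/b+2$ groups of at most $b$ sets each, without mixing edges and vertices. For $Y\subseteq V(F)$, let $e_j(Y)$ be the number of sets in group $j$ that are disjoint from $Y$. Define
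$$\Phi(y_1,\dots,y_g)=\sum_{Y\subseteq V(F)}\ \prod_{j=1}^g y_j^{e_j(Y)} .$$
The monomials that use no variable of an edge group come from the vertex covers $Y$. Their largest degree is the independence number of $F$.

For $t\in\{0,\dots,b\}^g$, build a bipartite graph $H_t$ with $V(F)$ on one side. For each set in group $j$, add $t_j$ new vertices adjacent to the members of that set. Then $H_t$ has size $O(bs)$ and exactly $\Phi(2^{t_1},\dots,2^{t_g})$ independent sets.

Since $\Phi$ has degree at most $b$ in each variable, these $(b+1)^g$ values determine it by interpolation. For each fixed $b$, we obtain the independence number of $F$ in time $(b+1)^{O(s/b)}2^{o(s)}$. For large $b$ this contradicts (F5). ∎

## 7 Summary and further research

Table 1 collects our algorithmic results. Enumeration treats the swap distance and the edge distance alike, but with complete lists their optimal exponents differ by a square root.

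**Table 1.** Results for strict preferences at swap distance $k$, with polynomial factors omitted. The lower bounds assume ETH.

| Problem | Systems | Running time | Excluded (Thm. 11) |
|---|---|---|---|
| Counting stable matchings | $d$-complete | $2^{O(\sqrt k+d)}$ | $2^{o(\sqrt k)}$ for $d=0$; $2^{o(k+d)}$ |
| Egalitarian or maximum-weight stable matching | $d$-complete roommates | $2^{O(\sqrt k+d)}$ | $2^{o(\sqrt k)}$ for $d=0$; $2^{o(k+d)}$ |
| Sex-equal, balanced or median stable matching | $d$-complete bipartite | $2^{O(\sqrt k+d)}$ | – |
| Maximum-utility popular matching | complete graphs | $2^{O(\sqrt k)}$ | $2^{o(\sqrt k)}$ |
| Existence of a popular matching | complete graphs | $\min\{2^{O(\sqrt k)},\,n^{O(1+k/n)}\}$ | – |

We have not proved matching lower bounds for the third and fifth rows. In particular, we do not know whether the existence of a popular matching in a complete graph is fixed-parameter tractable in the average distance $k/n$.

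Theorem 7 places no budget on blocking edges. It would be interesting to extend it to the instability costs considered in [26] when the budget is part of the input, and to $d$-complete systems. Finally, our algorithms rely on (F3), which fails for weakly stable matchings when ties are allowed, so that setting needs a different bound on the number of states.

## References

1. N. Alon, D. Lokshtanov, S. Saurabh. Fast FAST. *ICALP*, 2009.
2. E. Bérczi-Kovács, Á. Cseh, K. Kosztolányi, A. Mályusz. Polynomially tractable cases in the popular roommates problem. arXiv:2107.06694.
3. E. Bérczi-Kovács, K. Kosztolányi. Testing popularity in linear time via maximum matching. arXiv:2312.01880.
4. R. Bredereck, K. Heeger, D. Knop, R. Niedermeier. Multidimensional stable roommates with master list. *WINE*, 2020.
5. K. Cechlárová, T. Fleiner. On a generalization of the stable roommates problem. *ACM Trans. Algorithms*, 2005.
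6. C. T. Cheng, W. Rosenbaum. Stable matchings with restricted preferences: structure and complexity. arXiv:2008.08480.
7. C. T. Cheng, W. Rosenbaum. Bridging the gap between stable marriage and stable roommates: a parameterized algorithm for optimal stable matchings. arXiv:2603.26943.
8. D. Coppersmith, L. Fleischer, A. Rudra. Ordering by weighted number of wins gives a good ranking for weighted tournaments. *ACM Trans. Algorithms*, 2010.
9. Á. Cseh, T. Kavitha. Popular matchings in complete graphs. *Algorithmica*, 2021.
10. R. Curticapean. Block interpolation: a framework for tight exponential-time counting complexity. *Inform. and Comput.*, 2018.
11. P. Diaconis, R. L. Graham. Spearman's footrule as a measure of disarray. *J. Roy. Statist. Soc. B*, 1977.
12. Y. Faenza, T. Kavitha, V. Powers, X. Zhang. Popular matchings and limits to tractability. *SODA*, 2019.
13. T. Feder. A new fixed point approach for stable networks and stable marriages. *J. Comput. System Sci.*, 1992.
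14. U. Feige. Faster FAST (feedback arc set in tournaments). arXiv preprint, 2009.
15. T. Fleiner, R. W. Irving, D. F. Manlove. Efficient algorithms for generalized stable marriage and roommates problems. *Theoret. Comput. Sci.*, 2007.
16. F. V. Fomin, M. Pilipczuk. Subexponential parameterized algorithm for computing the cutwidth of a semi-complete digraph. *ESA*, 2013.
17. S. Gupta, S. Saurabh, M. Zehavi. On treewidth and stable marriage. *SIAM J. Discrete Math.*, 2022.
18. D. Gusfield, R. W. Irving. *The Stable Marriage Problem: Structure and Algorithms*. MIT Press, 1989.
19. C.-C. Huang, T. Kavitha. Popular matchings in the stable marriage problem. *Inform. and Comput.*, 2013.
20. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 2001.
21. A. R. Karlin, S. Oveis Gharan, R. Weber. A simply exponential upper bound on the maximum number of stable matchings. *STOC*, 2018.
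22. M. Karpinski, W. Schudy. Faster algorithms for feedback arc set tournament, Kemeny rank aggregation and betweenness tournament. *ISAAC*, 2010.
23. T. Kavitha. Popular roommates in simply exponential time. *FSTTCS*, 2019.
24. K. Kawarabayashi, H. Wada, M. Yoneda. A sub-$3^n$ upper bound on the number of stable matchings. arXiv:2611.06604.
25. L. Lovász, M. D. Plummer. *Matching Theory*. North-Holland, 1986.
26. I. Schlotter. Recognizing when a preference system is close to admitting a master list. arXiv:2212.03521.
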